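# A Short Proof of Exact Mining of Statistically Significant Connected Subgraphs in Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arora, Sachan and Bhattacharya search for the connected subgraphs of highest chi-square value by first contracting all edges whose ends carry the same label. Their main result is that this is exact and takes linear time on random graphs with $n$ vertices, $l$ labels and $\omega(l\,n\ln n)$ edges. We prove it from one inequality and one expectation. The inequality shows that the best of all vertex sets, connected or not, is a whole label class. The expectation shows that the classes are connected with high probability, and it also bounds the expected running time. We assume a constant number of labels, either drawn independently from a fixed positive distribution or fixed in advance with classes of linear size; some such assumption is necessary. The proof does not use bi-connectivity, and so avoids an incorrect step in the original. We also give short proofs that contraction preserves bi-connected local optima, and that an edge between independent standard normal labels is contracting with probability $1/4$ in every dimension.

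**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**Keywords:** Chi-square; Connected subgraphs; Edge contraction; Random graphs

## 1. MOTIVATION

A region of a labeled graph is of interest when its mixture of labels is far from what a null model predicts. Arora, Sachan and Bhattacharya [1] measure this distance by the chi-square statistic and ask for the connected region that maximizes it. Their algorithm merges adjacent vertices of equal label and searches the resulting *super-graph* exhaustively. Their main result [1, Sections 1 and 4.4.1] is that, for discrete labels on a dense random graph, this gives the exact answer in expected linear time.

The original argument has five steps:

1. compare the scores of three nested subgraphs;
2. deduce that bi-connected local optima survive contraction;
3. estimate how many random edges make a graph connected;
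4. estimate the fraction of edges that are contracted;
5. apply the Erdős-Rényi theorem on bi-connectivity.

The last step passes from the bi-connectivity of a graph to that of its subgraphs, which is not valid (Section 5.1).

In this paper, we take a shorter route. If connectivity is ignored altogether, the optimum is an entire label class (Lemma 1). The algorithm is therefore exact whenever the label classes are connected. The expected number of sets that it examines is bounded by a product of binomial sums (Lemma 2), and this one bound gives both the connectivity of the classes and the running time. The only outside result we use is Hoeffding's inequality, which controls the class sizes when the labels are random.

Section 2 states the theorem and its assumptions, and Section 3 discusses earlier work. **The whole proof is in Sections 4.2 to 4.4.** Section 4.5 and the appendices treat the companion results of [1], on which the proof does not depend. Section 5 gives two counterexamples, and Section 6 concludes.

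## 2. PROBLEM STATEMENT

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Each vertex carries one of $l\ge2$ labels, and the null model gives label $i$ probability $p_i>0$, where $\sum_i p_i=1$. The *class* $V_i$ is the set of vertices with label $i$, and $n_i=|V_i|$.

A set $S$ of $s\ge1$ vertices, $Y_i$ of which have label $i$, has score

$$X^2(S)=\sum_{i=1}^{l}\frac{(Y_i-sp_i)^2}{sp_i}=\sum_{i=1}^{l}\frac{Y_i^2}{sp_i}-s. \tag{1}$$

We identify a vertex set with the subgraph it induces. The following notions are from [1].

DEFINITION 1 (MSCS AND TSSS). *A* most significant connected subgraph (MSCS) *is a connected set of maximum score. A* top-$t$ set of significant subgraphs (TSSS) *is obtained by choosing an MSCS and deleting it, $t$ times or until no vertex is left.*

DEFINITION 2 (SUPER-GRAPH). *An edge is* contracting *if its ends have the same label. The* super-vertices *are the components of the graph on $V$ formed by the contracting edges, and $n_s$ is their number. Two of them are adjacent in the* super-graph *$G_s$ if an edge of $G$ joins them.*

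The *super-graph algorithm* builds $G_s$ and solves the problem on it by exhaustive search.¹

The Erdős-Rényi (ER) graph $G(n,m)$ is obtained by drawing $m$ distinct edges uniformly at random, one after another. Throughout, $l$ and the $p_i$ are constants and $n\to\infty$. "With high probability" means with probability tending to $1$.

THEOREM 1. *Let $G=G(n,m)$ with $m=\omega(l\,n\ln n)$. Suppose that either*

*(A) the labels are drawn independently of each other and of the edges, from a fixed distribution that gives every label positive probability (for instance, the null model); or*

*(B) the labels are fixed before the edges are drawn, and every $n_i\ge\alpha n$ for a constant $\alpha>0$.*

*Then, with high probability, $n_s=l$ and the super-graph algorithm finds all the MSCS and, for every $t$, the TSSS exactly. Its expected running time is $O(m)$.*

Case (A) includes the model of [1], where labels are independent draws from a fixed distribution. Section 5.2 shows that the theorem fails if the labeling is unrestricted.

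¹ In [1], a lossy reduction is applied when $n_s$ exceeds a threshold $N_\theta$. We analyze the algorithm with this step switched off. Under Theorem 1, with high probability the step is not triggered for any $N_\theta\ge l$.

## 3. RELATED WORK

The problem, the algorithm and the claims proved here come from [1]. The method was later developed into the GARUDA system [3]. We know of no other proof of the main result of [1].

The closest predecessor of Lemma 1 concerns strings. Sachan and Bhattacharya [12, Theorem 1] bound the score of any extension of a string by the score of an extension that repeats a single symbol. Our lemma uses a similar termwise estimate, but caps each label at the size of its own class. Dutta and Bhattacharya [5] studied when a block of equal symbols can be included whole.

That scores of this kind peak at extreme count vectors is a familiar principle. Breiman [4] showed that the ideal Gini split of a decision tree isolates one class. Morishita and Sese [9] used the convexity of chi-square to prune itemset search, and Nijssen and Kok [11] gave a pruning test for several classes. Neill [10] used a related principle to maximize scan statistics over all subsets.

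Counting vertex sets with no outgoing edge is the classical way to show that a random graph is connected; see Erdős and Rényi [6] and Gilbert [7]. In Lemma 2, this count also measures the work done by the algorithm. Our contribution is the observation that these two elementary ideas suffice for the theorem.

## 4. ALGORITHM

### 4.1 Outline

The super-vertices are found by breadth-first search in $O(n+m)$ time. Each union of super-vertices is then tested for connectivity and scored, again in $O(n+m)$ time. For the TSSS, each round deletes at least one super-vertex, so all the rounds together examine fewer than $2^{n_s+1}$ unions. Hence, for every $t$, the running time is

$$O\big(2^{n_s}(n+m)\big). \tag{2}$$

It remains to show that the optimum is among these unions and that $2^{n_s}$ is small.

### 4.2 Correctness of the Super-graph

By Eq. (1), a non-empty class $V_i$ has score $c_i=n_i(1/p_i-1)$.

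LEMMA 1. *Among all non-empty subsets of $V$, the sets of maximum score are exactly the classes $V_i$ with the largest $c_i$.*

PROOF. The weights $Y_i/s$ sum to $1$. Using first $s\ge Y_i$ and then $Y_i\le n_i$,

$$X^2(S)=\sum_i\frac{Y_i}{s}\Big(\frac{Y_i}{p_i}-s\Big)\le\sum_i\frac{Y_i}{s}\,Y_i\Big(\frac1{p_i}-1\Big)\le\sum_i\frac{Y_i}{s}\,c_i\le\max_i c_i. \tag{3}$$

Equality throughout forces $s=Y_i=n_i$ for each label $i$ present in $S$, so that $S$ is a class. □

A connected class is a super-vertex, and deleting one class leaves the others intact. Applying Lemma 1 in each round gives the following.²

CONCLUSION 1. *If every class is connected, the MSCS are exactly the classes with the largest $c_i$, and a TSSS lists the classes in decreasing order of $c_i$. All of these are super-vertices, so the algorithm is exact.*

² The same classes also maximize the total score of at most $t$ disjoint sets. Summing the first inequality of Eq. (3) over such sets bounds their total by $\sum_i w_ic_i$, where $w_i=\sum_S (Y_i/s)(Y_i/n_i)$. Here $w_i\le1$ and $\sum_i w_i\le t$.

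### 4.3 Analysis of the Size of the Super-graph

LEMMA 2. *Fix any labeling and let $G=G(n,m)$. Put $\lambda=m/n^2$ and $\varepsilon=\sum_i n_ie^{-\lambda n_i}$. Then*

$$\mathbb E\big[2^{n_s}\big]\le2^l e^{\varepsilon}. \tag{4}$$

PROOF. There are $2^{n_s}$ unions of super-vertices, counting the empty one. A set $S$ is such a union exactly when no contracting edge leaves it. This means that $G$ avoids $b=\sum_iY_i(n_i-Y_i)$ specified pairs.

As long as these pairs have been avoided, the next edge hits one with probability at least $2b/n^2$. So all $m$ edges avoid them with probability at most $e^{-2\lambda b}$. Summing over $S$,

$$\mathbb E\big[2^{n_s}\big]\le\prod_i\sum_{y=0}^{n_i}\binom{n_i}{y}e^{-2\lambda y(n_i-y)}\le\prod_i2\big(1+e^{-\lambda n_i}\big)^{n_i}\le2^le^{\varepsilon}.$$

For the middle inequality, the summand is symmetric under $y\mapsto n_i-y$, and $2(n_i-y)\ge n_i$ when $y\le n_i/2$. The last inequality uses $1+x\le e^x$. □

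### 4.4 Exactness and Time Complexity

We use Hoeffding's inequality [8] in the following form. A sum of $N$ independent $\{0,1\}$-valued variables falls at least $x$ below its mean with probability at most $e^{-2x^2/N}$.

PROOF OF THEOREM 1. In case (B), $\varepsilon\le ne^{-\alpha m/n}=o(1)$. Lemma 2 then gives $\mathbb E[2^{n_s}]\le2^l+o(1)$, so the expected time is $O(m)$ by Eq. (2). No class is empty, so $n_s\ge l$ and

$$\Pr[n_s>l]\le\mathbb E\big[2^{n_s-l}-1\big]=o(1).$$

When $n_s=l$, every class is connected and Conclusion 1 applies.

In case (A), let $2\alpha$ be the smallest probability of a label. The labeling satisfies (B) except with probability at most $le^{-2\alpha^2n}$, which settles the high-probability statements. Since $xe^{-\lambda x}\le1/\lambda$, *every* labeling has $\varepsilon\le l/\lambda=o(n)$. By Lemma 2, the exceptional labelings therefore add at most $l\,2^le^{-2\alpha^2n+o(n)}=o(1)$ to $\mathbb E[2^{n_s}]$. □

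### 4.5 Companion Results

#### 4.5.1 The Density Threshold

Lemma 2 also makes precise the statement in [1, Conclusion 3] that $n_s$ is close to $l$ once $m>l\,n\ln n$.

Draw the labels as in (A), let $\beta$ be the smallest probability of a label, and suppose $m\ge\beta^{-1}n\ln n$. With probability $1-O(n^{-2})$, every $n_i\ge\beta n-\sqrt{n\ln n}$. In that case $\lambda n_i\ge\ln n-o(1)$, and so $\varepsilon\le1+o(1)$. For such labelings we apply Jensen's inequality to Eq. (4), and for the others we use $n_s\le n$.

CONCLUSION 2. *Under (A), if $m\ge\beta^{-1}n\ln n$, then $\mathbb E[n_s]\le l+\log_2e+o(1)$. For equally likely labels, the condition is $m\ge l\,n\ln n$.*

#### 4.5.2 Arbitrary Graphs

A connected set is a *local maximally significant connected subgraph* (LMCS) if no connected set obtained by adding or removing one vertex scores higher. It is *bi-connected* if it stays connected after any one vertex is removed. The next result is [1, Lemma 2].

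LEMMA 3. *In any graph with discrete labels, every bi-connected LMCS $H$ is a union of super-vertices.*

PROOF. Otherwise some edge joins $u\in H$ to $v\notin H$, both of label $r$. Let $a$ be the number of vertices of $H$ with other labels. If only the count of label $r$ varies, Eq. (1) gives the score as a function of the total size $s$:

$$f(s)=\Big(\frac1{p_r}-1\Big)s+\frac Bs-\frac{2a}{p_r},\qquad B=\frac{a^2}{p_r}+\sum_{i\ne r}\frac{Y_i^2}{p_i}. \tag{5}$$

If $a=0$, then $f$ is strictly increasing, so $H+v$ scores higher than $H$. If $a>0$, then $|H|\ge2$ and $f$ is strictly convex, so $H-u$ or $H+v$ scores higher than $H$. These sets are connected, a contradiction. □

Every MSCS is an LMCS, and deleting whole super-vertices does not change the others. This gives the following.

CONCLUSION 3. *In any graph with discrete labels, a bi-connected MSCS survives in $G_s$. So does a TSSS whose members are all bi-connected.*

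#### 4.5.3 Barabási-Albert Graphs

The Barabási-Albert (BA) model [2], as used in [1], starts with $d$ isolated vertices and adds newcomers $u_1,\dots,u_{n-d}$. The first newcomer is joined to all $d$ initial vertices. Each later one picks $d$ distinct earlier vertices, one at a time, with probability proportional to degree. Thus $m=d(n-d)$.

LEMMA 4. *In a BA graph with $m=\omega(l\,n\ln n)$ and labels as in (A), every class is non-empty and connected with high probability.*

PROOF. See Appendix A. □

By Conclusion 1 and Eq. (2), on such graphs the algorithm is exact and takes linear time, both with high probability. A BA graph with constant $d$ has only $O(n)$ edges. Lemma 3 applies to it, but we make no claim of exactness.

#### 4.5.4 Continuous Labels

For continuous labels, [1] assigns to each super-vertex a vector of z-scores $z\in\mathbb R^k$ and the score $\|z\|^2$. Merging super-vertices with sizes $s_1,s_2$ and vectors $x,y$ produces

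$$w=\frac{\sqrt{s_1}\,x+\sqrt{s_2}\,y}{\sqrt{s_1+s_2}}.$$

The edge between them is *contracting* if $\|w\|^2$ exceeds both $\|x\|^2$ and $\|y\|^2$.

LEMMA 5. *For all fixed $k,s_1,s_2\ge1$, if $x$ and $y$ are independent standard normal vectors, the edge is contracting with probability exactly $1/4$.*

PROOF. See Appendix B. □

This is [1, Lemma 7], which is proved there for $k=1$ and supported by an intuitive argument for larger $k$. The further estimate of the number of super-vertices in [1, Conclusion 4] is offered there only as an approximation, because earlier merges change the distribution of the z-scores. We do not prove that estimate.

## 5. EXAMPLES

### 5.1 Bi-connectivity of the Graph is Not Enough

The second sentence of [1, Lemma 5] asserts that, with high probability, every subgraph of a dense ER graph is bi-connected. This cannot hold, since every connected graph that is not complete contains an induced path on three vertices.

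Nor does bi-connectivity of $G$ alone make the algorithm exact. Let $p_1=p_2=1/2$, so that $X^2=(Y_1-Y_2)^2/(Y_1+Y_2)$. Take two adjacent vertices of label 1, and join both to five mutually non-adjacent vertices of label 2. This graph is bi-connected. An MSCS consists of one vertex of label 1 and all five of label 2, and scores $8/3$. The best connected union of super-vertices is the pair of label 1, which scores $2$.

### 5.2 Very Small Classes

Let $l=2$, $n_1=\lfloor n^{1/3}\rfloor$ and $m=\lfloor n\ln^2n\rfloor$. The expected number of edges inside $V_1$ tends to $0$, and so does the expected number of isolated vertices of $G$. The count in Lemma 2, restricted to subsets of one class, shows that any class of linear size is connected with high probability.

So, with high probability, $G_s$ is a star with $n_1$ leaves and has more than $2^{n_1}$ connected subgraphs. The claims about size and running time therefore need an assumption on the labels, such as (A) or (B).

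Exactness of the MSCS needs no assumption on the class sizes. For any labeling fixed in advance, $\max_ic_i\ge(n/l)\min_i(1/p_i-1)$, so every class of largest score has linear size. When $m=\omega(l\,n\ln n)$, these classes are connected with high probability, and by Lemma 1 they are then exactly the MSCS.

## 6. CONCLUSIONS AND FUTURE WORK

Under the assumptions of Theorem 1, the super-graph algorithm is exact because the unconstrained optimum is a label class and the classes are connected. The count that proves their connectivity also bounds the expected time. The proof shows, in addition, that in this regime the answer depends with high probability only on the numbers $n_i(1/p_i-1)$, so the exhaustive search can be replaced by sorting them.

Guarantees for sparse graphs, where the optimum may mix labels, and a rigorous bound on the size of the super-graph for continuous labels are left for future work.

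## APPENDIX

## A. PROOF OF LEMMA 4

PROOF. The density assumption forces $d=\omega(\ln n)$ and $n-d\to\infty$. Fix a label $i$, drawn with probability $\beta>0$, and a constant $K\ge1$. Let $u_J$ be the first newcomer with label $i$, and let $M$ be the set of the $J-1$ earlier vertices that it does not pick. Consider three events.

*(i) $J\le K$.* This fails with probability $(1-\beta)^K$.

*(ii) Every newcomer picks at least $K$ vertices of label $i$.* The labels are independent of the graph. By Hoeffding's inequality, for large $n$ this fails with probability at most $ne^{-\beta^2d/2}=o(1)$.

*(iii) Every vertex of $M$ is picked by some $u_j$ of label $i$ with $j>K$.* Condition on the graph and labels up to $u_K$, with $J\le K$; this determines $M$. When $u_j$ arrives, each earlier vertex has degree at least $1$ and the total degree is at most $2dj$. As in the proof of [1, Lemma 6], whatever the past, $u_j$ then picks a given vertex with probability at least

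$$1-\Big(1-\frac1{2dj}\Big)^d\ge1-e^{-1/(2j)}\ge\frac1{4j}.$$

It has label $i$ independently with probability $\beta$. So, given (i), this event fails with probability at most $K\prod_{j=K+1}^{n-d}\big(1-\beta/(4j)\big)=o(1)$.

Suppose all three events hold. A vertex of $V_i\setminus M$ earlier than $u_J$ is adjacent to $u_J$. One later than $u_J$ has at least $K>|M|$ earlier neighbors in $V_i$, and hence one outside $M$. By induction on the order of arrival, $V_i\setminus M$ is connected. By (iii), each vertex of $V_i\cap M$ has a neighbor in it.

Thus $V_i$ is non-empty and connected with probability at least $1-(1-\beta)^K-o(1)$. Since $K$ is arbitrary and $l$ is constant, the lemma follows. □

## B. PROOF OF LEMMA 5

PROOF. Write $w=x\cos\theta+y\sin\theta$ with $0<\theta<\pi/2$, and form the complex number

$$W=\sum_{j=1}^k(x_j+\mathrm iy_j)^2=\|x\|^2-\|y\|^2+2\mathrm i\langle x,y\rangle.$$

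Expanding $\|w\|^2$ gives

$$\|w\|^2-\|y\|^2=\cos\theta\cdot\operatorname{Re}\big(e^{-\mathrm i\theta}W\big),\qquad\|w\|^2-\|x\|^2=\sin\theta\cdot\operatorname{Im}\big(e^{-\mathrm i\theta}W\big).$$

So the edge is contracting exactly when $e^{-\mathrm i\theta}W$ lies in the open first quadrant.

By the rotational symmetry of the normal distribution, multiplying every $x_j+\mathrm iy_j$ by $e^{\mathrm i\varphi}$ preserves their joint law. It also multiplies $W$ by $e^{2\mathrm i\varphi}$. Since $W\ne0$ almost surely, its argument is uniform, and the quadrant has probability $1/4$. □
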